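# Minimax Rates in Tensor Factor Models When Some Loading Spaces Cannot Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative projection estimates each loading space of a tensor factor model as accurately as if the others were known, provided the signal is strong in every mode. We determine what can be achieved without this proviso. We consider Gaussian white noise and Gaussian factors with bounded covariance and uniformly positive lag-one autocovariance. Each rank is at most half its dimension and at most a small multiple of the sample size. In this setting we find the minimax rate for every loading space, up to constant factors in the error and in the signal strength. The rate can exceed the known lower bound by a power of the dimension, even with fixed ranks, and it can jump at several thresholds. In some models the non-iterative TIPUP estimator is minimax optimal although it is far from the oracle rate. In others the oracle rate is attainable, but no low-degree polynomial improves on the order of the TIPUP error. Both lower bounds come from one information inequality for subspaces.

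## 1. Introduction

Panels indexed by several attributes, such as trade flows by exporter, importer and product, form tensor time series. Factor models with white idiosyncratic noise have been developed for vector series (Lam and Yao, 2012), matrix series (Wang, Liu and Chen, 2019) and tensor series (Chen, Yang and Zhang, 2022). The tensor model is

$$
\mathcal X_t=\lambda\,\mathcal F_t\times_1U_1\times_2\cdots\times_KU_K+\mathcal E_t,\qquad t=1,\dots,T. \tag{1.1}
$$

Here $U_k$ is a $d_k\times r_k$ matrix with orthonormal columns, $\mathcal F_t$ is a latent factor process, and $\mathcal E_t$ is white noise of level $\sigma$. The targets are the projections $P_k=U_kU_k^\top$.

Han, Chen, Yang and Zhang (2024), hereafter HCYZ, estimate $P_k$ after projecting the other modes onto their estimated loading spaces. Their iTIPUP procedure improves on the non-iterative TIPUP and reaches the oracle rate

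$$
R_k^{\rm or}=\frac{\sigma\sqrt{\sigma^2+\lambda^2}}{\lambda^2}\sqrt{\frac{d_k}{Tr_{-k}}},\qquad r_{-k}=\prod_{j\ne k}r_j. \tag{1.2}
$$

Their Theorem 3.5 gives a lower bound of order $1\wedge R_k^{\rm or}$. Its proof treats the other loading matrices as known, while their upper bounds assume that all of them can be estimated. If the dimensions or ranks differ across modes, $R_k^{\rm or}$ can be small for one mode and large for another over a wide range of $\lambda$. Those results leave the optimal rate in this range undetermined.

In this paper we improve the lower bound until it is attained. Under the assumptions of Section 2.2, we obtain the following results.

1. Theorems 3.1 and 3.2 give the minimax rate for each $P_k$, up to constant factors in the error and in $\lambda$. The rate is governed by $K$ explicit thresholds.
2. The oracle rate is attainable for every mode if $\max_jR_j^{\rm or}$ is small. If this maximum diverges and $r_j/d_j\to0$, no vanishing oracle rate is attainable for any mode (Corollary 3.2).
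3. A loading space can be easy to estimate consistently while its minimax rate is out of reach of low-degree polynomials (Theorem 3.3). In Example 3, TIPUP has error of order $n^{-1}$, the minimax rate is $n^{-3}$, and polynomials of degree up to $n^{1/18}/4$ have root mean squared error at least of order $n^{-1}$.

The lower bounds have a common mechanism. The information about $P_k$ is controlled by the amount of signal that could be recovered *if $U_k$ were known*. We bound this amount for unrestricted procedures and for polynomials.

*Related work.* For a single matrix, Cai and Zhang (2018) found the optimal rate for one singular subspace when the other cannot be estimated. The extra term in Corollary 3.1 is a tensor counterpart of their result. The tensor SVD rates of Zhang and Xia (2018) and the mode-wise bounds of Luo, Raskutti, Yuan and Zhang (2021) are attained under conditions that make all modes estimable. Lyu and Xia (2023), Agterberg (2026) and Fu and Sohn (2026) study computational thresholds in related models. Theorem 3.3 instead concerns the rate for a mode that is already estimable. Luo and Gao (2024) proved a low-degree gap in rates for graphon estimation.

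Our information inequality is of van Trees type (Gill and Levit, 1995; Jupp, 2010). The bound on recoverable signal adapts the conditional second moment method (Banks et al., 2018), restricted by overlap as in Bandeira et al. (2022). The low-degree bound uses the cumulant inequality of Schramm and Wein (2022) and a Schwinger–Dyson recursion, a standard tool for Haar matrices (see Guionnet and Novak, 2015).

Section 2 describes the model and the estimators. Section 3 states the results, Section 4 gives the information inequality, and Section 5 summarizes. All proofs are in the appendices.

## 2. Tensor Factor Model by Partial Projection

### 2.1. Notation and preliminaries

We write $\|\cdot\|_{\rm S}$ for the spectral norm, $\|\cdot\|$ for the Euclidean norm of any array, and $\otimes$ for the Kronecker product. The mode-$k$ product is $\times_k$ and the mode-$k$ unfolding is $\mathrm{mat}_k$. Put $r=\prod_jr_j$, $d_{\min}=\min_jd_j$ and $f_t=\mathrm{vec}(\mathcal F_t)$. The sizes of the factor path and of the loading matrices are

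$$
p_0=Tr,\qquad p_j=d_jr_j\quad(1\le j\le K).
$$

We label the modes so that $p_1\le\dots\le p_K$. The order $K\ge2$ is fixed. Positive constants $c,C,C_0,\dots$ depend only on $K$ and on the constant $\kappa\ge3$ below.

### 2.2. Tensor factor model

**Assumption 1.** Given the factors, the $\mathcal E_t$ are independent centered Gaussian tensors with $\mathrm{Cov}(\mathrm{vec}\,\mathcal E_t)\preceq\sigma^2I$.

**Assumption 2.** The vector $(f_1,\dots,f_T)$ is centered Gaussian with covariance at most $\kappa I$. Moreover, $\mathbb E(v^\top f_{t-1})(v^\top f_t)\ge\|v\|^2/\kappa$ for all $v$ and $t$.

**Assumption 3.** We have $1\le r_j\le d_j/2$ for all $j$, and $T\ge C_0\max_jr_j$ for a sufficiently large $C_0$.

Assumption 1 is the noise condition of HCYZ. Assumption 2 excludes what they call signal cancellation.

For given dimensions, ranks, $\lambda>0$ and $\sigma>0$, let $\mathscr P$ be the class of laws (1.1) satisfying Assumptions 1 and 2. Let $\mathscr P_0\subset\mathscr P$ be the subclass with i.i.d. $N(0,\sigma^2)$ noise and independent factor series, each with covariance $\Gamma=(2^{-|s-t|})_{s,t\le T}$. In $\mathscr P_0$ only the loadings are unknown. It lies in the class used for the lower bounds of HCYZ, with lag-one autocovariance $1/2$.

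### 2.3. Estimating procedures

Take $K+1$ disjoint time blocks, each made of $T_0=\lfloor T/(2K+2)\rfloor$ disjoint pairs $(t-1,t)$. Within a block, stack the earlier members of the pairs in a $d_1\times\dots\times d_K\times T_0$ array $\mathcal X^-$ and the later members in $\mathcal X^+$.

**(i) Projected TIPUP step.** Given matrices $V_j$, $j\ne k$, with orthonormal columns, form

$$
Z^\pm=\mathrm{mat}_k(\mathcal X^\pm\times_{j\ne k}V_j^\top).
$$

Let $\widehat P_k$ project onto the $r_k$ leading left singular vectors of $Z^-(Z^+)^\top$. If every $V_j=I$, this is TIPUP computed on disjoint pairs.

**(ii) Search at level $s\in\{1,\dots,K\}$.** Define a family $\mathscr L_s$ of orthogonal projections acting on the arrays of one block.

- If $s<K$, or if $s=K$ and $p_0\ge p_K$, its members are $\Pi\mathcal Y=\mathcal Y\times_{j\le s}V_jV_j^\top$. Each $V_j$ is $d_j\times r_j$ with orthonormal columns.
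- If $s=K$ and $p_0<p_K$, which we call the *long case*, its members are given by $\mathrm{mat}_K(\Pi\mathcal Y)=\mathrm{mat}_K(\mathcal Y)QQ^\top$. Here $Q=(V_1\otimes\dots\otimes V_{K-1}\otimes I_{T_0})W$, the $V_j$ are as above, and $W$ is $T_0r_{-K}\times r_K$ with orthonormal columns.

On the first block, let $\widehat\Pi$ maximize $\langle\mathcal X^-,\Pi\mathcal X^+\rangle$ over a minimal $\delta$-net of $\mathscr L_s$ in spectral norm, for a small constant $\delta$. Keep its matrices $V_j$, and set $V_j=I$ for $j>s$. In the long case, choose $V_K$ with $r_K$ orthonormal columns whose span contains the columns of $\mathrm{mat}_K(\widehat\Pi\mathcal X^+)$. Then apply step (i) on the second block. The search takes exponential time in general.

**(iii) Sequential projection.** Let $j_1,\dots,j_l$ be distinct modes, one of which is $k$. On block $i$, apply step (i) to mode $j_i$. Use the estimated bases for $j_1,\dots,j_{i-1}$ and $V_j=I$ for the remaining modes. Finally, apply step (i) to mode $k$ on the last block, using all the other estimated bases. This takes polynomial time.

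## 3. Theoretical Properties

### 3.1. Notation

We measure the total signal strength by

$$
\xi=\lambda^2Tr/\sigma^2,\qquad\text{so that}\qquad R_k^{\rm or}=\sqrt{p_k(\xi+p_0)}\big/\xi .
$$

After the modes in a set $A$ are projected, the number of remaining observations is

$$
m(A)=T\prod_{j\in A}r_j\prod_{j\notin A}d_j .
$$

For $1\le s<K$, let $m_s=m(\{1,\dots,s\})$ and $h_s=p_s$. Let $m_K$ and $h_K$ be the largest and second largest of $p_0,p_1,\dots,p_K$. Under Assumption 3, $m_1\ge\dots\ge m_K$ and $h_s\le m_s$. Define

$$
\xi_s=\sqrt{m_sh_s},\qquad
I(\xi)=\max_{s:\ \xi\ge\xi_s}\frac{\xi^2}{\xi+m_s},\qquad
R_k(\xi)=1\wedge\sqrt{\frac{p_k}{I(\xi)}}. \tag{3.1}
$$

If $\xi<\min_s\xi_s$, set $I(\xi)=0$ and $R_k(\xi)=1$.

Let $\mathfrak R_k$ be the minimax median of $\|\widehat P_k-P_k\|_{\rm S}$ over $\mathscr P$, where estimators take values in the rank-$r_k$ projections.

### 3.2. General error bounds

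**Theorem 3.1.** *Suppose Assumption 3 holds. For every $k$ and every estimator $\widehat P_k$,*

$$
\sup_{\mathscr P_0}\ \mathbb P\big\{\|\widehat P_k-P_k\|_{\rm S}>c\,R_k(C\xi)\big\}\ge 3/4 .
$$

**Theorem 3.2.** *Suppose Assumptions 1–3 hold and $\xi\ge C\xi_s$. For every $k$, the search at level $s$ satisfies*

$$
\|\widehat P_k-P_k\|_{\rm S}\le C\sqrt{p_k(\xi+m_s)}\big/\xi
$$

*with probability at least $1-e^{-d_{\min}}-e^{-cT}$.*

Choosing the best level gives

$$
c\,R_k(C\xi)\le\mathfrak R_k\le C\,R_k(\xi/C). \tag{3.2}
$$

The two sides have the same order unless $\xi$ is within a constant factor of some $\xi_s$.

**Remark 3.1.** Since $m_s\ge p_0$, we always have $R_k(\xi)\ge1\wedge R_k^{\rm or}$. Thus Theorem 3.1 implies the lower bound of HCYZ under Assumption 3. The bounds (3.2) also hold over $\mathscr P_0$. Hence the unknown noise covariance and factor dynamics allowed in $\mathscr P$ affect only the constants.

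### 3.3. Fixed rank factor process

The next result holds for all ranks. For fixed ranks it covers every signal strength outside a window of constant relative width.

**Corollary 3.1.** *Suppose Assumption 3 holds. If $\xi<\xi_K/(Cr)$, then $\mathfrak R_k\ge c$. If $\xi\ge C\xi_K$, then*

$$
\mathfrak R_k\asymp1\wedge\Big(R_k^{\rm or}+\frac{\sqrt{p_kp_K}}{\xi}\Big).
$$

With fixed ranks, the additional term has order $\sigma^2\sqrt{d_k\max_jd_j}/(\lambda^2T)$.

**Example 1.** Let $K=2$, $r_1=r_2=1$, $d_1=T=n$, $d_2=n^3$ and $\lambda^2/\sigma^2=n^{3/2}$. Then $\xi=n^{5/2}$ and $\xi_2=n^2$. The minimax rate for $P_1$ is $n^{-1/2}$, whereas $R_1^{\rm or}\asymp n^{-3/4}$.

### 3.4. Diverging ranks

With diverging ranks the lower levels can matter. If $p_0\ge p_K$, then for $2\le s\le K$,

$$
\xi_s^2/\xi_{s-1}^2=r_s^2/p_{s-1},\qquad m_{s-1}/m_s=d_s/r_s .
$$

Suppose all these ratios diverge. The thresholds are then increasing and well separated. As $\xi$ crosses a constant-factor window around $\xi_s$, the rate $\mathfrak R_1$ falls by a factor of order $\sqrt{d_s/r_s}$. This happens $K-1$ times.

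**Example 2.** Let $K=2$, $d_1=d_2=T=n^4$, $r_1=1$, $r_2=n^3$ and $\sigma=1$. Then $\xi=\lambda^2n^7$, $\xi_1=n^6$ and $\xi_2=n^7$. For $C/n\le\lambda^2\le c$,

$$
\mathfrak R_1\asymp\frac1{n\lambda^2},\qquad R_1^{\rm or}\asymp\frac1{n^{3/2}\lambda^2}.
$$

Non-iterative TIPUP attains this minimax rate, by Proposition 3.1 below with $A=\{1\}$. Increasing $\lambda^2$ from a small constant to a large constant reduces $\mathfrak R_1$ from order $n^{-1}$ to order $n^{-3/2}$.

### 3.5. Comparison with the oracle rate

Our labeling gives $R_K^{\rm or}=\max_jR_j^{\rm or}$.

**Corollary 3.2.** *Suppose Assumption 3 holds.*

*(i) If $R_K^{\rm or}\le c$, then $\mathfrak R_k\asymp R_k^{\rm or}$ for every $k$.*

*(ii) If $R_K^{\rm or}\to\infty$, $r_K/d_K\to0$ and $R_k^{\rm or}\to0$, then $\mathfrak R_k/R_k^{\rm or}\to\infty$.*

Theorem 3.2 of HCYZ requires the largest ideal rate to be small. Part (ii) shows that a condition of this kind is needed even if only one mode is of interest. Part (i) shows that, in $\mathscr P$ and with unlimited computation, it is the only signal condition needed.

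### 3.6. Computational lower bound

We first record what sequential projection achieves.

**Proposition 3.1.** *Suppose Assumptions 1–3 hold. Let $k\in A=\{j_1,\dots,j_l\}$, and assume*

$$
\xi^2\ge Cp_{j_i}\big(\xi+m(\{j_1,\dots,j_i\})\big),\qquad i=1,\dots,l .
$$

*With probability at least $1-e^{-d_{\min}}-e^{-cT}$, sequential projection satisfies*

$$
\|\widehat P_k-P_k\|_{\rm S}^2\le Cp_k(\xi+m(A))/\xi^2 .
$$

If the modes outside $A$ have large ranks, low-degree polynomials cannot improve this order.

**Theorem 3.3.** *Let $k\in A\subsetneq\{1,\dots,K\}$ and $r_j\le d_j/2$ for all $j$. Put $J=\xi^2/m(A)$. Suppose the integer $D\ge1$ satisfies*

$$
(4D)^{6K}(1\vee J)\le\min_{j\notin A}r_j^2. \tag{3.3}
$$

*Then every $d_k\times d_k$ matrix $f$ of polynomials of degree at most $D$ in the observations satisfies*

$$
\sup_{\mathscr P_0}\ \frac{\mathbb E\|f-P_k\|^2}{2r_k}\ge\frac1{24}\Big(1\wedge\frac{p_k}{J}\Big).
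$$

For projections, $\|\widehat P_k-P_k\|^2/(2r_k)\le\|\widehat P_k-P_k\|_{\rm S}^2$. Assumption 3 and (3.3) imply $\xi\le m(A)$. The two bounds therefore have the same order, $p_k/J$, whenever both apply.

**Example 3.** Let $K=3$, $\lambda=\sigma=1$, $T=n^3$, $(d_1,r_1)=(n,1)$, and $(d_j,r_j)=(n^4,n^2)$ for $j=2,3$. Then $\xi=n^7$ and $\xi_3=n^{13/2}$, so $\mathfrak R_1\asymp n^{-3}$.

For $A=\{1\}$ we have $J=n^3$, and TIPUP has error $O_{\mathbb P}(n^{-1})$. By Theorem 3.3, every polynomial of degree at most $n^{1/18}/4$ has worst-case mean squared error at least $n^{-2}/12$. Appendix D shows that a polynomial of degree four attains this order over $\mathscr P_0$.

**Remark 3.2.** Theorem 3.3 is unconditional as a statement about polynomials. For general polynomial-time algorithms it is only evidence of hardness.

## 4. An information inequality for subspaces

In this section and the proof of Lemma 4.1, $d$ and $r$ are arbitrary integers with $1\le r\le d/2$. Suppose we observe

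$$
X=UH+G .
$$

Here $U$ is a Haar $d\times r$ matrix with orthonormal columns, $H$ is a random matrix with all moments finite, and $G$ is standard Gaussian. The three are independent. Put $P=UU^\top$ and $Y=U^\top X$. Then $Y$ is $H$ plus standard Gaussian noise. Define

$$
\mathcal I=\mathbb E\|\mathbb E(H\mid Y)\|^2,\qquad
\mathcal I_D=\sup\big\{(\mathbb E\langle g(Y),H\rangle)^2:\ \mathbb E\|g(Y)\|^2\le1,\ \deg g\le D\big\}.
$$

Without the restriction to polynomials, the supremum equals $\mathcal I$.

**Lemma 4.1.** *(i) For every estimator $\widehat P(X)$ with values in the rank-$r$ projections and every $\epsilon>0$,*

$$
\mathbb P\{\|\widehat P-P\|_{\rm S}\le\epsilon\}\le8\epsilon\sqrt{1+\mathcal I/(dr)} .
$$

*(ii) For every matrix $f(X)$ of polynomials of degree at most $D$,*

$$
\frac{\mathbb E\|f(X)-P\|^2}{2r}\ge\frac{r(d-r)}{\mathcal I_D+2dr}.
$$

The lemma places no structural condition on $H$. In our application, $H$ contains the factors and all the other loading matrices.

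## 5. Summary

Under Assumptions 1–3, formula (3.1) gives the minimax rate for each loading space, up to constants in the error and signal strength. It agrees with the oracle rate when the oracle rates of all modes are small, and it can be polynomially slower otherwise. Restricting to low-degree polynomials can slow the rate again, even for a loading space that is easy to estimate consistently.

The choice of level in (3.2) uses the order of $\lambda/\sigma$. We have not treated adaptation to this ratio, signal cancellation, or ranks comparable to or larger than $T$.

## References

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS* 35.

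Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.

Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46.

Chen, R., Yang, D. and Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. *J. Amer. Statist. Assoc.* 117.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I.

Fu, D. and Sohn, Y. (2026). Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Guionnet, A. and Novak, J. (2015). Asymptotics of unitary multimatrix models: the Schwinger–Dyson lattice and topological recursion. *J. Funct. Anal.* 268.

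Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. *Ann. Statist.* 52. arXiv:2006.02611.

Jupp, P. E. (2010). A van Trees inequality for estimators on manifolds. *J. Multivariate Anal.* 101.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Ann. Statist.* 40.

Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.* 52.

Luo, Y., Raskutti, G., Yuan, M. and Zhang, A. R. (2021). A sharp blockwise tensor perturbation bound for orthogonal iteration. *J. Mach. Learn. Res.* 22.

Lyu, Z. and Xia, D. (2023). Optimal estimation and computational limit of low-rank Gaussian mixtures. *Ann. Statist.* 51.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.

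Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *J. Econometrics* 208.

Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* 64.

---

# Supplementary Material

We take $\sigma=1$ throughout. The technical lemmas are proved in Appendix E.

## Appendix A. Proof of Theorem 3.1

**Step 1. Reduction to white factors.** Consider (1.1) with i.i.d. standard Gaussian factors and noise, and with $\lambda$ replaced by $\sqrt3\lambda$. Call this the white model.

Since $\|\Gamma\|_{\rm S}\le3$, we may multiply each observed series by $(\Gamma/3)^{1/2}$ and add an independent $N(0,I-\Gamma/3)$ series. The result has the law in $\mathscr P_0$ with the same loadings. It therefore suffices to bound the Bayes error in the white model. Randomized estimators are covered by conditioning on their random seed.

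Let $U_1,\dots,U_K$ be independent and Haar distributed. Let $\Omega$ be the event in Lemma E.2(a) with $\kappa=1$. For large $C_0$, $\mathbb P(\Omega)\ge7/8$. Until the last step, the factor array $\mathcal F$ is conditioned on $\Omega$. The mode-$k$ unfolding of the data then has the form of Section 4, with

$$
H=\sqrt3\lambda\,\mathrm{mat}_k(\mathcal F\times_{j\ne k}U_j).
$$

**Step 2. Overlap of two prior draws.** Let primes denote an independent copy, and put $Q_j=U_j'^\top U_j$. Then

$$
\langle H,H'\rangle=3\lambda^2\langle\mathcal F\times_{j\ne k}Q_j,\ \mathcal F'\rangle .
$$

For $y>0$ define

$$
\mu_j(y)=1\wedge\frac{r_j^2\vee y}{p_j},\qquad M(y)=\prod_{j=1}^K\mu_j(y).
$$

Fix $y\ge p_k$, so that $\mu_k(y)=1$. Lemma E.4 and the bound $\|Q_j\|^2\le r_j$ give $\|Q_j\|^2\le192\,r_j\mu_j(y)$, except with probability $e^{-2y}$. If this holds for all $j\ne k$, the definition of $\Omega$ yields

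$$
\|\mathcal F\times_{j\ne k}Q_j\|^2\le2Tr_k\prod_{j\ne k}\|Q_j\|^2\le Cp_0M(y).
$$

Also $\|\mathcal F'\|^2\le2p_0$. Combining this with the Gaussian tail bound, for every fixed array $\mathcal A$,

$$
\mathbb P\big\{\langle\mathcal A,\mathcal F'\rangle>2\|\mathcal A\|\sqrt{y\wedge p_0}\big\}\le\tfrac87e^{-2y}.
$$

Recall that $\lambda^2=\xi/p_0$. With $\bar\xi=C\xi$, we obtain for all $y\ge p_k$

$$
\mathbb P\big\{\langle H,H'\rangle>y\sqrt{\phi(y)}\big\}\le(K+1)e^{-2y},\qquad
\phi(y)=\frac{\bar\xi^2(y\wedge p_0)M(y)}{p_0y^2}.
$$

The function $\phi$ is continuous, tends to infinity at zero, and tends to zero at infinity. Let $\bar y$ be the largest solution of $\phi(y)=1$. Lemma E.3 gives

$$
\mathcal I\le(p_k\vee\bar y)+C. \tag{A.1}
$$

**Step 3. The largest root.** We show that $\bar y\ge p_k$ implies $\bar y\le2I(\bar\xi)$. Immediately to the right of $\bar y$, the function $\phi$ is proportional to $y^{\nu-2}$, where

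$$
\nu=\mathbf 1\{\bar y<p_0\}+\#\{1\le j\le K:\ r_j^2\le\bar y<p_j\}.
$$

Since $\phi<1$ there, $\nu\le1$. Let $s=\max\{j\ge1:p_j\le\bar y\}$, which is at least $k$.

Suppose first that $\bar y<p_0$. Then $\bar y<r_j^2$ for every $j>s$, so $M(\bar y)=\prod_{j>s}r_j/d_j$. If $s=K$, then $(m_K,h_K)=(p_0,p_K)$. For any value of $s$, the equation $\phi(\bar y)=1$ therefore reads

$$
\bar y=\bar\xi^2/m_s,\qquad\text{with}\quad h_s\le\bar y<m_s .
$$

Suppose next that $\bar y\ge p_0$. Since $p_0\ge r_j^2$ for all $j$, we have $\nu=K-s$. There are two possibilities.

- If $s=K$, then $M(\bar y)=1$ and $\bar y=\bar\xi\ge m_K$.
- If $s=K-1$, then $M(\bar y)=\bar y/p_K$, $m_K=p_K$ and $h_K=p_0\vee p_{K-1}$. Hence $\bar y=\bar\xi^2/m_K$, with $h_K\le\bar y<m_K$.

In each case there is a level $s'$ with $\bar\xi\ge\xi_{s'}$ and $\bar y=\bar\xi^2/(\bar\xi\vee m_{s'})$. Thus $\bar y\le2I(\bar\xi)$.

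**Step 4. Conclusion.** By (A.1), $\mathcal I\le2I(\bar\xi)+Cp_k$. Hence $\sqrt{1+\mathcal I/p_k}\le C/R_k(\bar\xi)$. For small $c$, Lemma 4.1(i) shows that the error exceeds $cR_k(\bar\xi)$ with probability at least $7/8$ given $\Omega$. The unconditional probability is at least $49/64>3/4$. ∎

## Appendix B. Proofs of Theorem 3.2 and Proposition 3.1

Condition on a factor path satisfying both parts of Lemma E.2. In any block, write $\mathcal X^\pm=\mathcal M^\pm+\mathcal E^\pm$ for the signal and noise.

For orthogonal projections $\Pi_j$ on $\mathbb R^{d_j}$, put $\omega_j=\mathrm{tr}(\Pi_jP_j)/r_j\in[0,1]$ and $\Pi\mathcal Y=\mathcal Y\times_j\Pi_j$. Apply Lemma E.2 with $B_j=U_j^\top\Pi_jU_j$. For a constant $a\ge1$, simultaneously over all these projections,

$$
\|\Pi\mathcal M^\pm\|^2\le a\xi\prod_j\omega_j,\qquad
\langle\mathcal M^-,\Pi\mathcal M^+\rangle\ge\frac{\xi}{a}\prod_j\omega_j. \tag{B.1}
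$$

Let $\eta=e^{-d_{\min}}/(K+1)$.

**Step 1. One projected TIPUP step.** Suppose the $V_j$ are computed from other blocks and have $q_j$ columns. Put

$$
\omega=\prod_{j\ne k}\frac{\|V_j^\top U_j\|^2}{r_j},\qquad m=Tr_k\prod_{j\ne k}q_j .
$$

We claim that, with conditional probability at least $1-\eta$,

$$
\|\widehat P_k-P_k\|_{\rm S}^2\le C\,\frac{p_k(\omega\xi+m)}{(\omega\xi)^2}. \tag{B.2}
$$

Let $M^\pm$ be the signal part of $Z^\pm$. Use (B.1) with $\Pi_j=V_jV_j^\top$ for $j\ne k$ and $\Pi_k=uu^\top$. This gives $\|M^\pm\|_{\rm S}^2\le a\omega\xi/r_k$. It also gives

$$
u^\top M^-(M^+)^\top u\ge\frac{\omega\xi}{ar_k}
$$

for unit $u$ in the range of $P_k$. So $M^-(M^+)^\top$ has the same range as $P_k$, and its $r_k$-th singular value is at least $\omega\xi/(ar_k)$.

Let $\Delta=Z^-(Z^+)^\top-M^-(M^+)^\top$. The matrices $Z^\pm$ have at most $m/r_k$ columns. Apply Lemma E.1 to $u^\top\Delta v$, with $x=Cd_k$ and with $u,v$ in a $1/4$-net of the unit sphere. With probability at least $1-\eta$,

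$$
\|\Delta\|_{\rm S}\le C\sqrt{d_k(\omega\xi+m)/r_k}+Cd_k .
$$

By optimality of the truncated SVD, $\|(I-\widehat P_k)M^-(M^+)^\top\|_{\rm S}\le2\|\Delta\|_{\rm S}$. The error is therefore at most $C(\epsilon+\epsilon^2)$, where $\epsilon^2=p_k(\omega\xi+m)/(\omega\xi)^2$. It is also at most one, which proves (B.2).

**Step 2. The search.** Put $I_s=\xi^2/(\xi+m_s)\le\xi$. If $\xi\ge C_1\xi_s$ with $C_1\ge1$, then $h_s\le m_s$ gives $I_s\ge C_1h_s/2$. We take $C_1$ large.

Every member of $\mathscr L_s$ has rank at most $m_s$. It is a Lipschitz function, in spectral norm, of at most $K$ orthonormal matrices with at most $Kh_s$ entries in total. By the volume bound, the net $\mathscr N$ with $\delta=1/(2a^2)$ has $\log|\mathscr N|\le Ch_s$.

Some member of $\mathscr L_s$ fixes $\mathcal M^+$. To find it, take $V_j=U_j$, and in the long case let the range of $Q$ contain the rows of $\mathrm{mat}_K(\mathcal M^+)$. By (B.1), a nearby $\Pi'\in\mathscr N$ satisfies

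$$
\langle\mathcal M^-,\Pi'\mathcal M^+\rangle\ge\xi/a-\delta a\xi=\xi/(2a).
$$

Note that $h_s\ge d_{\min}$. By Lemma E.1, Gaussian and chi-square tail bounds, and a union bound, the following hold for all $\Pi\in\mathscr N$ with probability at least $1-\eta$:

$$
|\langle\mathcal X^-,\Pi\mathcal X^+\rangle-\langle\mathcal M^-,\Pi\mathcal M^+\rangle|
\le C\sqrt{h_s(\xi+m_s)}+Ch_s\le\frac{\xi}{8a}, \tag{B.3}
$$

$$
|\langle\mathcal E^+,\Pi\mathcal M^+\rangle|\le C\sqrt{h_s\xi},\qquad\|\Pi\mathcal E^+\|^2\le Cm_s. \tag{B.4}
$$

By (B.3), $\langle\mathcal M^-,\widehat\Pi\mathcal M^+\rangle\ge\xi/(4a)$. The Cauchy–Schwarz inequality gives

$$
\|\widehat\Pi\mathcal M^+\|^2\ge\xi/(16a^3). \tag{B.5}
$$

Outside the long case, (B.1) and (B.5) imply $\prod_{j\le s}\omega_j\ge c$ for the selected $V_j$. Then (B.2) applies with $\omega\ge c$ and $m\le m_s$, which proves the theorem.

**Step 3. The long case.** The range of $\widehat\Pi$ lies in that of $\mathcal Y\mapsto\mathcal Y\times_{j<K}V_jV_j^\top$. So (B.1) and (B.5) give $\prod_{j<K}\omega_j\ge c$. By (B.4) and (B.5),

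$$
\langle\widehat\Pi\mathcal X^+,\mathcal M^+\rangle\ge c\xi,\qquad\|\widehat\Pi\mathcal X^+\|^2\le C(\xi+m_K).
$$

The array $\widehat\Pi\mathcal X^+$ is unchanged by $\times_KV_KV_K^\top$. Therefore

$$
c\xi\le\|\widehat\Pi\mathcal X^+\|\,\|\mathcal M^+\times_KV_K^\top\|\le C\sqrt{(\xi+m_K)\,\xi\,\omega_K},
$$

that is, $\omega_K\xi\ge cI_K$. For every $k$, we may now apply (B.2) with $\omega\xi\ge cI_K$ and $m=p_0\le h_K\le I_K$. The squared error is at most $Cp_k/I_K$. This proves Theorem 3.2.

**Step 4. Sequential projection.** Suppose all earlier estimates have error at most $1/2$. At stage $i$ we then have $\omega\ge(3/4)^K$ and $m=m(\{j_1,\dots,j_i\})$. By (B.2) and the hypothesis, the new error is also at most $1/2$. A last application with $m=m(A)$ proves Proposition 3.1. There are at most $K+1$ applications, each failing with probability at most $\eta$. ∎

## Appendix C. Proof of Theorem 3.3

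We work in the white model of Appendix A, without conditioning on $\Omega$. The reduction used there is affine in the data. Averaging over the added noise therefore increases neither the degree nor the squared error.

Fix $U_j$ for $j\in A\setminus\{k\}$, and let the other loading matrices be independent and Haar distributed. Define $H$ as before. By Lemma 4.1(ii), it suffices to prove $\mathcal I_D\le10J$.

Write $\mathcal K_q(W)$ for the array of all joint cumulants of order $q$ of the entries of $W$. We use Theorem 2.2 and Section 2.5 of Schramm and Wein (2022). They show that if $Y$ is $H$ plus independent standard Gaussian noise, then every scalar polynomial $g$ with $\deg g\le D$ and $\mathbb Eg(Y)^2\le1$ satisfies

$$
\big(\mathbb E\,g(Y)H_i\big)^2\le\sum_{l=0}^D\frac1{l!}\sum_{i_1,\dots,i_l}\mathrm{cum}(H_i,H_{i_1},\dots,H_{i_l})^2 .
$$

Applying this to each entry $i$ and using Cauchy–Schwarz gives

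$$
\mathcal I_D\le\sum_{l=0}^D\|\mathcal K_{l+1}(H)\|^2/l!\,. \tag{C.1}
$$

Given the loadings, $H$ is centered Gaussian with covariance $\Sigma=3\lambda^2\,\Pi_0\otimes P_\circ$. Here $P_\circ=\bigotimes_{j\notin A}P_j$, and $\Pi_0$ is a fixed projection of rank $T\prod_{j\in A}r_j$. Hence

$$
\log\mathbb Ee^{\langle z,H\rangle}=\log\mathbb Ee^{z^\top\Sigma z/2}.
$$

It follows that odd cumulants vanish, and that $\mathcal K_{2q}(H)$ is $(2q-1)!!$ times the symmetrization of $\mathcal K_q(\Sigma)$. Since $((2q-1)!!)^2/(2q-1)!\le2^{q-1}$, (C.1) gives

$$
\mathcal I_D\le\sum_{q=1}^{D}2^{q-1}\Big(9\lambda^4T\prod_{j\in A}r_j\Big)^q\|\mathcal K_q(P_\circ)\|^2. \tag{C.2}
$$

Next use the formula for cumulants of products and the independence of the $P_j$. It writes $\mathcal K_q(P_\circ)$ as a sum over tuples $(\pi_j)_{j\notin A}$ of partitions of $\{1,\dots,q\}$ whose join is a single block. Up to a permutation of indices, each summand is

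$$
\bigotimes_{j\notin A}\ \bigotimes_{b\in\pi_j}\mathcal K_{|b|}(P_j).
$$

Let $r_\circ=\min_{j\notin A}r_j$. By (3.3), $4q\le4D\le r_\circ$, so Lemma E.5 applies. The norm of the summand is at most

$$
\prod_{j\notin A}\Big(\frac{r_j}{\sqrt{d_j}}\Big)^q\Big(\frac{64q^2}{r_j}\Big)^{q-|\pi_j|}.
$$

The partition $\pi_j$ is generated by $q-|\pi_j|$ edges. Together these edges connect $q$ points, so $\sum_j(q-|\pi_j|)\ge q-1$. Each $\pi_j$ has at most $q^{q-1}$ possible values, and there are at most $K-1$ modes outside $A$. Therefore

$$
\|\mathcal K_q(P_\circ)\|\le\Big(\frac{(4q)^{3(K-1)}}{r_\circ}\Big)^{q-1}\prod_{j\notin A}\Big(\frac{r_j}{\sqrt{d_j}}\Big)^q .
$$

Finally, $J=\lambda^4T\prod_{j\in A}r_j\prod_{j\notin A}(r_j^2/d_j)$. Substituting in (C.2) and using (3.3),

$$
\mathcal I_D\le9J\sum_{q\ge1}\Big(\frac{18J(4D)^{6(K-1)}}{r_\circ^2}\Big)^{q-1}
\le9J\sum_{q\ge1}\Big(\frac{18}{4^6}\Big)^{q-1}\le10J .\qquad∎
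$$

## Appendix D. Proofs of the Corollaries and of Example 3

*Proof of Corollary 3.1.* We have $\xi_K^2=p_K(p_0\vee p_{K-1})$. For every $s<K$,

$$
\xi_s^2\ge Td_{K-1}d_K\ge\xi_K^2/r^2 .
$$

So $I(C\xi)=0$ if $C\xi<\xi_K/r$, which gives the first claim. If $\xi\ge C\xi_K$, level $K$ attains the maximum in (3.1) on both sides of (3.2). The second claim follows from $m_K\asymp p_0+p_K$. ∎

*Proof of Corollary 3.2.* (i) The hypothesis gives $\xi\ge p_K/c^2$ and $\xi^2\ge p_Kp_0/c^2$. Thus $\xi\ge\xi_K/c$ and $\sqrt{p_kp_K}/\xi\le R_k^{\rm or}$. Corollary 3.1 applies.

(ii) The hypothesis gives $\xi=o(p_K+\sqrt{p_Kp_0})$, and hence $\xi=o(m_K)$. For $s<K$, we have $p_0/m_s\le r_K/d_K\to0$. Along any subsequence with $C\xi\ge\xi_K$,

$$
\sqrt{p_Kp_0}\le C\xi=o(p_K+\sqrt{p_Kp_0}),
$$

which forces $p_0=o(m_K)$. So $(\xi+p_0)/m_s\to0$ uniformly over the levels entering $I(C\xi)$. Therefore $I(C\xi)=o(\xi^2/(\xi+p_0))$, and Theorem 3.1 gives the claim. ∎

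*The polynomial in Example 3.* Under $\mathscr P_0$, the matrix

$$
G=\frac2{rT_0}\,\mathrm{mat}_1(\mathcal X^-)\,\mathrm{mat}_1(\mathcal X^+)^\top
$$

has mean $P_1$. Put $W=G-P_1$. The data are Gaussian with covariance at most $4I$. For unit $u,v$, the centered quadratic form $u^\top Wv$ thus has variance $O(m_1/\xi^2)=O(n^{-3})$ and fourth moment $O(n^{-6})$. Since $G^2-P_1=P_1W+WP_1+W^2$,

$$
\mathbb E\|G^2-P_1\|^2\le C(n\cdot n^{-3}+n^4\cdot n^{-6})=O(n^{-2}).\qquad∎
$$

## Appendix E. Technical Lemmas

*Proof of Lemma 4.1.* Complete $U$ to a Haar orthogonal matrix $O=(U,U_\perp)$. Denote the columns of $U$ by $u_a$ and those of $U_\perp$ by $w_i$. Let $\partial_{ia}$ be the derivative at $t=0$, with $X$ held fixed, along

$$
u_a\mapsto u_a\cos t+w_i\sin t,\qquad w_i\mapsto w_i\cos t-u_a\sin t .
$$

These rotations preserve Haar measure.

Let $\Phi(X,O)$ be a $(d-r)\times r$ matrix that is smooth in $O$, with $\Phi$ and its derivatives polynomially bounded in $X$. Put $\mathrm{div}\,\Phi=\sum_{i,a}\partial_{ia}\Phi_{ia}$. The log-density of $X$ given $(O,H)$ depends on $O$ only through $\langle X,UH\rangle$. Integration by parts in $O$ gives

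$$
\mathbb E\,\mathrm{div}\,\Phi=-\mathbb E\langle\Phi,ZH^\top\rangle,\qquad Z=U_\perp^\top X .
$$

Now $O$, $Z$ and $(H,Y)$ are independent, $Z$ is standard Gaussian, and $X=UY+U_\perp Z$. The right side therefore equals $-\mathbb E\langle g(Y),H\rangle$, where $g(Y)=\mathbb E(\Phi^\top Z\mid Y)$. For every fixed $B$,

$$
\langle g(Y),B\rangle=\mathbb E(\langle\Phi,ZB^\top\rangle\mid Y)\le\sqrt{d-r}\,\|B\|\,\big(\mathbb E(\|\Phi\|^2\mid Y)\big)^{1/2}.
$$

Thus $\mathbb E\|g(Y)\|^2\le(d-r)\mathbb E\|\Phi\|^2$, and

$$
|\mathbb E\,\mathrm{div}\,\Phi|\le\sqrt{(d-r)\,\mathcal I\ \mathbb E\|\Phi\|^2}. \tag{E.1}
$$

If $\Phi$ is a polynomial of degree at most $D$ in $X$, then so is $g$ in $Y$. In that case (E.1) holds with $\mathcal I_D$ in place of $\mathcal I$.

For a symmetric matrix $f=f(X)$, let $\Psi=U_\perp^\top fU$. Direct differentiation gives

$$
\mathrm{div}\,\Psi=r\,\mathrm{tr}(U_\perp^\top fU_\perp)-(d-r)\,\mathrm{tr}(U^\top fU). \tag{E.2}
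$$

(i) Take $f=\widehat P$. Put $q=r(d-r)$ and $\ell=r-\mathrm{tr}(\widehat PP)\le r\|\widehat P-P\|_{\rm S}^2$. Then

$$
\mathrm{div}\,\Psi=d\ell-q,\qquad\partial_{ia}\ell=-2\Psi_{ia},\qquad\|\Psi\|^2\le\ell\le r .
$$

Let $b=r\epsilon^2$ and $\Phi=\Psi/\sqrt{\ell+b}$, so that $\|\Phi\|\le1$. Since $q\ge1$,

$$
-\mathrm{div}\,\Phi=\frac{q-d\ell}{\sqrt{\ell+b}}-\frac{\|\Psi\|^2}{(\ell+b)^{3/2}}
\ge\frac{qb}{(\ell+b)^{3/2}}-d\sqrt r
\ge\frac{q\,\mathbf 1\{\ell\le b\}}{\sqrt{8b}}-d\sqrt r .
$$

By (E.1) and $q\ge dr/2$,

$$
\mathbb P(\ell\le b)\le\frac{\sqrt{8b}\,(\sqrt{d\mathcal I}+d\sqrt r)}{q}\le8\epsilon\sqrt{1+\mathcal I/(dr)} .
$$

(ii) Symmetrizing $f$ does not increase its error. Write $O^\top(f-P)O$ in blocks $W_{ij}$, so that $W_{21}=\Psi$. Let $e_{ij}^2=\mathbb E\|W_{ij}\|^2$. Applying (E.1) to $\Psi$ and using (E.2),

$$
r(d-r)\le\sqrt{(d-r)\mathcal I_D}\;e_{21}+r\sqrt{d-r}\;e_{22}+(d-r)\sqrt r\;e_{11}.
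$$

Since $\mathbb E\|f-P\|^2=2e_{21}^2+e_{22}^2+e_{11}^2$, the Cauchy–Schwarz inequality gives

$$
r^2(d-r)\le(\mathcal I_D/2+dr)\,\mathbb E\|f-P\|^2 .\qquad∎
$$

**Lemma E.1.** *Let $a,b\in\mathbb R^m$ be fixed. Let $g,g'$ be independent centered Gaussian vectors with covariances at most $I_m$. For $x>0$, with probability at least $1-2e^{-x}$,*

$$
|\langle a+g,b+g'\rangle-\langle a,b\rangle|\le C\sqrt{x(\|a\|^2+\|b\|^2+m)}+Cx .
$$

*Proof.* Call the difference $W$. Integrate over $g'$ and then use Cauchy–Schwarz. For $|u|\le1/4$,

$$
\mathbb Ee^{uW}\le e^{u^2\|a\|^2}\,\mathbb Ee^{u\langle g,b\rangle+u^2\|g\|^2}\le e^{u^2(\|a\|^2+\|b\|^2+2m)}.
$$

Chernoff's bound completes the proof. ∎

**Lemma E.2.** *Let $(f_1,\dots,f_T)$ be centered Gaussian with covariance at most $\kappa I$, where $\kappa\ge1$. Suppose $T\ge C_0\max_jr_j$. With probability at least $1-e^{-cT}$, the following hold for all $B=\bigotimes_jB_j$ with positive semidefinite $B_j\in\mathbb R^{r_j\times r_j}$.*

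*(a) $\sum_{t\le T}f_t^\top Bf_t\le2\kappa T\,\mathrm{tr}B$.*

*(b) Under Assumption 2, the sum of $f_{t-1}^\top Bf_t$ over the pairs in each block is at least $T_0\,\mathrm{tr}B/(2\kappa)$.*

*Proof.* By spectral decomposition, it suffices to take $B=vv^\top$, where $v=\bigotimes_jv_j$ and the $v_j$ are unit vectors. Let $w=\bigotimes_jw_j$ be another such vector. Consider $\sum_t(v^\top f_t)(w^\top f_t)$ and, for each block, $\sum(v^\top f_{t-1})(w^\top f_t)$.

Each sum is a quadratic form in a standard Gaussian vector, with spectral norm at most $\kappa$ and Euclidean norm at most $\kappa\sqrt T$. By the Hanson–Wright inequality, it is within $T_0/(4\kappa)$ of its mean, except with probability $2e^{-c'T}$.

Each centered sum is $2K$-linear in the $v_j$ and $w_j$. Its supremum is at most twice its maximum over a product of $1/(4K)$-nets. This product has log-cardinality at most $C\sum_jr_j$. A union bound proves both claims for large $C_0$. ∎

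**Lemma E.3.** *Let $H$ be bounded, let $H'$ be an independent copy, and let $Y$ be $H$ plus independent standard Gaussian noise. Suppose $\mathbb P\{\langle H,H'\rangle>y\}\le be^{-2y}$ for all $y\ge y_0\ge0$. Then $\mathcal I\le y_0+2\sqrt{2b}$.*

*Proof.* Let $\mu$ be the joint law of two conditionally independent posterior draws. Then $\mathcal I=\int\langle H,H'\rangle\,d\mu$. Let $\mathbb E_0$ denote expectation over a standard Gaussian $Y$. For a set $E$ of pairs, put

$$
L_H=e^{\langle Y,H\rangle-\|H\|^2/2},\qquad L=\mathbb E_HL_H,\qquad N_E=\mathbb E_{H,H'}(L_HL_{H'}\mathbf 1_E)\le L^2 .
$$

Then

$$
\mu(E)=\mathbb E_0(N_E/L)\le\mathbb E_0\sqrt{N_E}\le\big(\mathbb E\,e^{\langle H,H'\rangle}\mathbf 1_E\big)^{1/2}.
$$

Take $E=\{\langle H,H'\rangle>y\}$ with $y\ge y_0$. The last expectation is at most $be^{-y}+\int_y^\infty be^{-z}\,dz=2be^{-y}$. Hence $\mu(E)\le\sqrt{2b}\,e^{-y/2}$, and integrating over $y\ge y_0$ gives the claim. ∎

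**Lemma E.4.** *Let $U,U'$ be independent Haar $d\times r$ matrices with orthonormal columns, where $r\le d/2$. Then, for $y>0$,*

$$
\mathbb P\{\|U'^\top U\|^2>64(r^2+2y)/d\}\le e^{-2y}.
$$

*Proof.* Realize $U$ through the polar decomposition $G=UR$ of a standard Gaussian matrix. Then $R$ is independent of $U$, and $\mathbb ER=\gamma I$ by invariance. Gordon's bound $\mathbb E\sigma_{\min}(G)\ge\sqrt d-\sqrt r$ (Davidson and Szarek, 2001) gives $\gamma\ge\sqrt d/4$. By Jensen's inequality,

$$
\mathbb Ee^{\gamma^2\|U'^\top U\|^2/4}\le\mathbb Ee^{\|U'^\top G\|^2/4}=2^{r^2/2}.
$$

Markov's inequality completes the proof. ∎

**Lemma E.5.** *Let $P$ be a Haar rank-$r$ projection on $\mathbb R^d$. For $1\le q\le d/4$,*

$$
\|\mathcal K_q(P)\|\le(64q^2)^{q-1}\,r\,d^{-q/2}.
$$

*Proof.* For symmetric $S$, let $\mathbb E_S$ denote expectation under the law tilted by $e^{\mathrm{tr}(SP)}$. The derivatives in the proof of Lemma 4.1 satisfy

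$$
\sum_{i,a}\partial_{ia}^2P=2(rI-dP),\qquad
\sum_{i,a}(\partial_{ia}P)\,\partial_{ia}\mathrm{tr}(SP)=2(SP+PS-2PSP).
$$

Integration by parts gives

$$
d\,\mathbb E_SP=rI+\mathbb E_S(SP+PS-2PSP). \tag{E.3}
$$

Let $k_q$ be the largest absolute entry of $\mathcal K_q(P)$, so that $k_1=r/d$. In one entry of (E.3), write each second moment as a covariance plus a product of means. Differentiate at $S=0$ in $q-1$ directions of the form $(e_ie_j^\top+e_je_i^\top)/2$. The entries of each direction have absolute sum one. Exactly one derivative must fall on the explicit factor $S$. Hence, for $q\ge2$,

$$
dk_q\le2(q-1)\Big\{k_{q-1}+k_q+\sum_{a=1}^{q-1}\binom{q-2}{a-1}k_ak_{q-a}\Big\}.
$$

Write $k_q=(q-1)!\,z_q\,r/d^q$, so that $z_1=1$. Since $2(q-1)\le d/2$,

$$
z_q\le4z_{q-1}+\frac{4r}{d}\sum_{a=1}^{q-1}z_az_{q-a}\le8\sum_{a=1}^{q-1}z_az_{q-a}.
$$

Comparison with the Catalan recursion gives $z_q\le32^{q-1}$.

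By invariance under coordinate sign changes, an entry of $\mathcal K_q(P)$ vanishes unless each index value occurs an even number of times. So at most $(2q-1)!!\,d^q\le(2q)^{q-1}d^q$ entries are nonzero. Therefore

$$
\|\mathcal K_q(P)\|\le(2q)^{(q-1)/2}d^{q/2}\,(32q)^{q-1}\,r\,d^{-q}\le(64q^2)^{q-1}\,r\,d^{-q/2}.\qquad∎
$$
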